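\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\OPT}{{\sf OPT}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Tr}{\operatorname{\mathbf{Tr}}}
\newcommand{\intr}{\operatorname{\mathbf{int}}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\lmax}{\lambda_{\max}}
\newcommand{\lmin}{\lambda_{\min}}
\newcommand{\gm}[1]{\mathbin{\#_{#1}}}
\newcommand{\head}[1]{\medskip\noindent{\bf #1}}

\title{Width-Independent Symmetric Cone Programming\\ with Noncommuting Variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give two primal-dual algorithms for Symmetric Cone Programs (SCPs) with positive data. The variable may range over any symmetric cone, and the number of iterations does not depend on the width or on the magnitudes of the data. The first algorithm treats constraints that are positive in the variable and in its inverse. It combines oracle answers by geometric means and reaches relative error $\eps$ in about $(\ln r)/\eps$ iterations, where $r$ is the rank of the constraint cone. This gives $O(\eps^{-1}\log n)$-iteration algorithms for the diamond norm, the $\gamma_2$ norm, and the Smallest Enclosing Sphere problem over any symmetric cone. The second algorithm solves every positive SCP in $\tilde O(s/\eps)$ iterations, where $s$ is the largest rank of an irreducible factor of the variable cone. In particular, positive second-order cone programs of size $N$ can be solved with $\tilde O(N/\eps)$ work and $\tilde O(1/\eps)$ parallel depth. This answers a question of Zheng, Varvitsiotis, Tan and Lin.
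\end{abstract}

\section{Introduction}

A {\em positive symmetric cone program} is a pair of problems
\begin{equation}\label{pscp}\tag{PSCP}
\begin{aligned}
\max\quad & c\bullet x\\
\text{s.t.}\quad & Ax\preceq_{\cL} b,\quad x\in\K
\end{aligned}
\hspace{4em}
\begin{aligned}
\min\quad & b\bullet y\\
\text{s.t.}\quad & A^*y\succeq_{\K} c,\quad y\in\cL
\end{aligned}
\end{equation}
in which $\K$ and $\cL$ are symmetric cones, $b$ and $c$ are interior points, and the linear map $A$ is {\em positive}, meaning that $A(\K)\subseteq\cL$. Two orthants give packing and covering linear programs (LPs). An orthant $\K$ and a positive semidefinite (PSD) cone $\cL$ give packing semidefinite programs (SDPs), and the reverse choice gives covering SDPs. Products of second-order cones give positive second-order cone programs (SOCPs).

A second family with positive data lets the inverse of the variable appear as well. For positive maps $\Phi,\Psi$ and $f_0\in\cL$, we call
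\begin{equation}\label{gscp}\tag{GSCP}
\inf_{x\in\intr\K}\ \lmax(F(x)),\qquad F(x)=\Phi(x)+\Psi(x^{-1})+f_0,
\end{equation}
a {\em geometric SCP}, by analogy with geometric programming. Over matrix cones, a Schur complement turns it into an SDP. The SDPs for the diamond norm, the $\gamma_2$ norm and quantum state discrimination are of this kind.

Zheng, Varvitsiotis, Tan and Lin~\cite{ZVTL} extended the primal-dual method of Arora and Kale~\cite{AK} to all symmetric cones, using the symmetric cone multiplicative weights update (SCMWU)~\cite{CLPV}. Their iteration bound is quadratic in $1/\eps$ and in the {\em width}, the largest magnitude that a constraint takes on an oracle answer. The width can be arbitrarily large. They end by asking for width-independent algorithms for special classes of SCPs, and they name positive SCPs.

To our knowledge, every existing solver for~\eqref{pscp} with a polylogarithmic iteration count needs $\K$ to be an orthant. These solvers use the fact that raising a price can only lower a multiplicatively updated variable. This fails in a single second-order cone, where the exponential does not preserve the cone order. We therefore ask:
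\begin{center}
\parbox{400pt}{\centering\em Can the width be removed from primal-dual algorithms when the variable itself lies in a noncommutative symmetric cone?}
\end{center}
We show that it can, for both families. Throughout, $r$ is the rank of $\cL$ and $0<\eps\le1$.

Section~\ref{sec:geo} solves~\eqref{gscp} within a factor $1+\eps$, with a dual certificate, in $\lceil\ln r/\ln(1+\eps)\rceil$ iterations (Theorem~\ref{thm:geo}). The bound does not involve $\K$ at all. As in~\cite{ZVTL}, an oracle satisfies one weighted combination of the constraints. We average its answers geometrically, and we use a power of the current constraint value as the weight. An exact trace inequality then replaces the Taylor expansion through which the width usually enters.

Section~\ref{sec:pos} solves~\eqref{pscp} in $O(s\,\eps^{-1}\log^2(2nrs/\eps))$ iterations when $\K$ is a product of $n$ cones of rank at most $s$ (Theorem~\ref{thm:pos}). The cone $\cL$ is arbitrary. Second-order cones have rank two in every dimension, so positive SOCPs need only $\tilde O(1/\eps)$ iterations. The main tool is a substitute for exponential weights that respects the cone order.

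Section~\ref{sec:app} gives applications. For example, the $\gamma_2$ norm of an $n\times n$ matrix can be approximated with $O(\eps^{-1}\log n)$ matrix products and spectral decompositions of order at most $n$.

\head{Related work.}
Width-independent algorithms for positive LPs begin with Luby and Nisan~\cite{LN}. Diakonikolas and Kornowski~\cite{DK} recently reached $\tilde O(1/\eps)$ iterations. They also proved that deterministic algorithms need $\Omega(\eps^{-1}\log(1/\eps))$ products with $A$ and $A^*$. In that model, Theorem~\ref{thm:pos} is therefore optimal up to logarithmic factors for bounded $s$. Packing SDPs, which have $s=1$, are treated in~\cite{JY,PTZ,ALO} with at best a quadratic dependence on $1/\eps$. Our concern is $s\ge2$. A polylogarithmic bound for covering SDPs was announced in~\cite{JLLPT}, but its authors later reported an error caused by a failure of monotonicity. Optimistic SCMWU~\cite{BLLV} has rate $1/\eps$ on all symmetric cones, but it depends on the width.

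The closest relatives of our first algorithm are the multiplicative methods for portfolios~\cite{Cover} and John ellipsoids~\cite{CCLY}, and Zhao's extension of them to symmetric cones~\cite{Zhao}. Zhao obtains the rate $O(\ln r/t)$, assuming that the logarithm of the gradient of the objective is convex. The dual of~\eqref{gscp} violates this assumption already for the $\gamma_2$ norm of the $2\times2$ identity, where the objective is $\ln(\sqrt{p_1p_2}+\sqrt{p_3p_4})$. The geodesic convexity of positive maps is exploited in~\cite{SH}, and geodesic steps of length $\Theta(1/t)$ appear in~\cite{AN,WS}.

Our second algorithm borrows extrapolation from~\cite{CP,BLLV} and resolvent weights from~\cite{BSS}. Keeping the iterates nearly feasible by a steep penalty is an idea from~\cite{AO}.

\section{Preliminaries}

\subsection{Symmetric cones and Euclidean Jordan algebras}

We refer to~\cite{FK} for the following facts. A symmetric cone is the cone of squares of a Euclidean Jordan algebra (EJA) with product $\circ$ and identity $\e$. Every element has a spectral decomposition $x=\sum_j\lambda_jq_j$ over a Jordan frame, whose size is the rank. Functions of $x$, its trace, its determinant and $\|x\|_\infty$ are defined through the eigenvalues. The inner product $x\bullet y=\Tr(x\circ y)$ satisfies $(x\circ y)\bullet z=x\bullet(y\circ z)$, and $\|\cdot\|$ denotes its norm. For any two Jordan frames, the matrix $(q_i\bullet q'_j)$ is doubly stochastic. We omit the cone from $\preceq$, and $x\succ0$ means that $x$ is interior.

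Write $L_xy=x\circ y$. The {\em quadratic representation} is $Q_x=2L_x^2-L_{x^2}$; for matrices, $Q_xy=xyx$. It is self-adjoint and maps the cone into itself. Whenever the inverses exist,
\begin{gather*}
Q_{x+\beta\e}=Q_x+2\beta L_x+\beta^2I,\qquad (Q_xy)^2=Q_xQ_yx^2,\qquad Q_x^{-1}=Q_{x^{-1}},\\
(Q_xy)^{-1}=Q_{x^{-1}}y^{-1},\qquad \det(Q_xy)=(\det x)^2\det y.
\end{gather*}
The derivatives of $x^{-1}$, $\ln\det x$ and $\Tr x^t$ in direction $h$ are $-Q_{x^{-1}}h$, $x^{-1}\bullet h$ and $t\,x^{t-1}\bullet h$. Hence, inside the cone, inversion reverses the order, while $\det x$ and $\Tr x^t$ (for $t\ge1$) are increasing.

\begin{lemma}\label{lem:basic}
The following hold in every EJA.
\begin{enumerate}
\item[(a)] $\|x\circ y\|^2\le x^2\bullet y^2$.
\item[(b)] If $y,y'\succ0$, then $y'\bullet(\ln y'-\ln y)-\Tr y'+\Tr y\ge\|\sqrt{y'}-\sqrt y\|^2$.
\item[(c)] If $0\preceq b\preceq\beta a$ with $\beta>0$, and $k\ge1$, then $\Tr b^{k+1}\le\beta^k\,a^k\bullet b$.
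\end{enumerate}
\end{lemma}

\begin{proof}
(a) On the Peirce spaces of a Jordan frame of $x$, the maps $L_x$ and $L_{x^2}$ act as the scalars $(\lambda_i+\lambda_j)/2$ and $(\lambda_i^2+\lambda_j^2)/2$. Thus $y\bullet L_x^2y\le y\bullet L_{x^2}y$.

(b) For scalars, this follows from $\ln u\ge1-1/u$ at $u=\sqrt{y'/y}$. Apply the scalar case to each pair of eigenvalues and sum with weights $q_i\bullet q'_j$.

(c) Let $b=\sum_j\lambda_jq_j$. Jensen's inequality gives $q_j\bullet a^k\ge(q_j\bullet a)^k\ge(\lambda_j/\beta)^k$. Multiply by $\lambda_j$ and sum.
\end{proof}

\subsection{Positive maps and geometric means}

For $a,b\succ0$ and $\theta\in[0,1]$, the {\em weighted geometric mean} is
\[
a\gm{\theta}b=Q_{a^{1/2}}\big((Q_{a^{-1/2}}b)^\theta\big).
\]
The formulas above give $a\gm{1}b=b$ and $(a\gm{\theta}b)^{-1}=a^{-1}\gm{\theta}b^{-1}$. For matrices, the next lemma is due to Kadison, Choi and Ando (see~\cite{Bhatia}). We give a proof that works in every EJA.

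\begin{lemma}\label{lem:pos}
Let $\Phi$ be a positive map between EJAs, and let $a,b\succ0$.
\begin{enumerate}
\item[(a)] If $\Phi(a)\preceq\beta\e$ with $\beta>0$, then $\Phi(Q_{a^{1/2}}h)^2\preceq\beta\,\Phi(Q_{a^{1/2}}h^2)$ for every $h$.
\item[(b)] If $\Phi(a),\Phi(b)\succ0$, then $\Phi(a\gm{\theta}b)\preceq\Phi(a)\gm{\theta}\Phi(b)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $m_j\succeq0$ sum to $\e$, let $\lambda_j\in\R$, and put $w=\sum_j\lambda_jm_j$. Then
\[
0\preceq\sum_jQ_{w-\lambda_j\e}\,m_j=\sum_j\lambda_j^2m_j-w^2.
\]
For (a), write $h=\sum_{j\ge1}\lambda_jq_j$ and take $m_j=\Phi(Q_{a^{1/2}}q_j)/\beta$, together with $m_0=\e-\Phi(a)/\beta$ and $\lambda_0=0$.

If all $\lambda_j$ are positive, we also have
\[
0\preceq\sum_j\lambda_j^{-1}Q_{\lambda_jw^{-1}-\e}\,m_j=\sum_j\lambda_j^{-1}m_j-w^{-1}.
\]
Apply this with $\lambda_j+\tau$ in place of $\lambda_j$, and use $\lambda^\theta=\frac{\sin\pi\theta}{\pi}\int_0^\infty(1-\frac{\tau}{\lambda+\tau})\tau^{\theta-1}d\tau$ for $0<\theta<1$. This gives $\sum_j\lambda_j^\theta m_j\preceq w^\theta$, which is trivial for $\theta\in\{0,1\}$. For (b), write $Q_{a^{-1/2}}b=\sum_j\lambda_jq_j$, take $m_j=Q_{\Phi(a)^{-1/2}}\Phi(Q_{a^{1/2}}q_j)$, and apply $Q_{\Phi(a)^{1/2}}$ to both sides.
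\end{proof}

The Lieb--Thirring inequality holds in every EJA~\cite{TWK}: for $a,z\succeq0$ and $t\ge1$, we have $\Tr\big((Q_{a^{1/2}}z)^t\big)\le\Tr(Q_{a^{t/2}}z^t)$. With $z=(Q_{a^{-1/2}}b)^{1/t}$, it becomes
\begin{equation}\label{eq:LT}
\Tr\big((a\gm{1/t}b)^t\big)\le a^t\bullet Q_{a^{-1/2}}b=a^{t-1}\bullet b\qquad(a,b\succ0).
\end{equation}

\subsection{Parallel computation}

We use the work-span model with exact real arithmetic and unit-cost scalar functions, and we do not analyze bit complexity. In a second-order cone of dimension $d$, a Jordan product or a spectral decomposition takes $O(d)$ work and $O(\log d)$ span. For matrices of order $d$, we treat spectral decomposition as a primitive with $O(d^3)$ work.

\section{Primal-dual meta-algorithm for geometric SCPs}\label{sec:geo}

Let $\mathcal C\subseteq\intr\K$ be closed under geometric means. It plays the role of the easy constraint set of~\cite{ZVTL}. We call $F:\mathcal C\to\intr\cL$ {\em geometrically convex} if
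\[
F(x\gm{\theta}z)\preceq F(x)\gm{\theta}F(z)\qquad\text{for all }x,z\in\mathcal C,\ \theta\in[0,1].
\]
The goal is to make $\lmax(F(x))$ small. An {\sf ORACLE} receives $p\in\intr\cL$ of trace one and returns a point $z\in\mathcal C$ for which the single number $p\bullet F(z)$ is small. Nothing is assumed about $\|F(z)\|_\infty$.

\begin{center}
\fbox{\begin{minipage}{.92\linewidth}
{\bf Meta-algorithm with geometric averaging}

\medskip
Take any $x_0\in\mathcal C$. For $t=1,\dots,T$:
\begin{itemize}
\item Set $p_t=F(x_{t-1})^{t-1}/\Tr\big(F(x_{t-1})^{t-1}\big)$.
\item Let $z_t$ be the answer of the {\sf ORACLE} to $p_t$, and let $\alpha_t=p_t\bullet F(z_t)$.
\item Set $x_t=x_{t-1}\gm{1/t}z_t$.
\end{itemize}
\end{minipage}}
\end{center}

\begin{theorem}\label{thm:meta}
If $F$ is geometrically convex, then $\lmax(F(x_T))\le(r\,\alpha_1\cdots\alpha_T)^{1/T}$.
\end{theorem}

\begin{proof}
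Let $V_t=\Tr(F(x_t)^t)$, so that $V_0=r$. Geometric convexity, the monotonicity of trace powers and~\eqref{eq:LT} give
\[
V_t\le\Tr\Big(\big(F(x_{t-1})\gm{1/t}F(z_t)\big)^t\Big)\le F(x_{t-1})^{t-1}\bullet F(z_t)=\alpha_tV_{t-1}.
\]
Hence $\lmax(F(x_T))^T\le V_T\le r\,\alpha_1\cdots\alpha_T$.
\end{proof}

We now specialize to~\eqref{gscp}, with $\mathcal C=\intr\K$ and optimal value $\OPT$. We assume that the program is {\em nondegenerate}: $F(\e)$, $\Phi^*\e$ and $\Psi^*\e$ are interior points. Then $F(x)\succ0$ for all $x\succ0$, and $\Phi^*p,\Psi^*p\succ0$ for all $p\succ0$. No quantitative form of this assumption is used.

\head{Geometric convexity.}
The map $(x,x',\beta)\mapsto\Phi(x)+\Psi(x')+\beta f_0$ is positive on the product cone. The embedding $x\mapsto(x,x^{-1},1)$ preserves geometric means. So $F$ is geometrically convex by Lemma~\ref{lem:pos}(b).

\head{Implementing the oracle.}
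Given $p$, let $u=\Phi^*p$, $v=\Psi^*p$ and $w=(Q_{u^{1/2}}v)^{1/2}$. For $z=Q_{u^{-1/2}}\zeta$ with $\zeta\succ0$,
\[
u\bullet z+v\bullet z^{-1}=\Tr\zeta+w^2\bullet\zeta^{-1}=2\Tr w+(w-\zeta)^2\bullet\zeta^{-1}.
\]
The last term is nonnegative and vanishes at $\zeta=w$. The {\sf ORACLE} therefore returns $z=Q_{u^{-1/2}}w$, which attains
\begin{equation}\label{eq:dual}
g(p):=\min_{z\succ0}\ p\bullet F(z)=f_0\bullet p+2\,{\rm Fid}(\Phi^*p,\Psi^*p),\qquad {\rm Fid}(u,v):=\Tr\big((Q_{u^{1/2}}v)^{1/2}\big).
\end{equation}
For matrices, ${\rm Fid}(u,v)$ is the fidelity, that is, the trace norm of $u^{1/2}v^{1/2}$.

\begin{theorem}\label{thm:geo}
Run the meta-algorithm on a nondegenerate~\eqref{gscp} with the {\sf ORACLE} above, and let $p$ be the iterate $p_t$ with the largest $\alpha_t$. Then
\[
g(p)\le\OPT\le\lmax(F(x_T))\le r^{1/T}g(p).
\]
In particular, any positive integer $T\ge\ln r/\ln(1+\eps)$ gives primal and dual solutions within a factor $1+\eps$. Each iteration uses $O(1)$ applications of $\Phi$, $\Psi$ and their adjoints, and $O(1)$ Jordan products and spectral decompositions.
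\end{theorem}

\begin{proof}
For every $x\succ0$ we have $g(p)\le p\bullet F(x)\le\lmax(F(x))$, which gives the first inequality. Since $\alpha_t=g(p_t)\le g(p)$, the last one follows from Theorem~\ref{thm:meta}.
\end{proof}

\head{Tightness.}
Suppose that the {\sf ORACLE} only promises $p\bullet F(z)\le1$, and that the output must be an iterated geometric mean of its answers. This parallels the model of Klein and Young~\cite{KY}. Then no choice of queries improves the leading term $(\ln r)/\eps$ when $\eps\to0$ and $\ln(1/\eps)=o(\ln r)$.

To see this, take $F(x)=x$ on the open orthant of $\R^r$ and start with $S=[r]$. On query $p$, delete from $S$ its $\lceil\eps|S|\rceil$ heaviest coordinates. Answer $1+\eps$ on the remaining set $S$ and $\eps^2$ elsewhere. The remaining weight is at most $1-\eps$, so $p\bullet z\le1$. Each query multiplies $|S|+1/\eps$ by at least $1-\eps$. Thus $S$ is nonempty after fewer than $(1-\eps)\ln(1+\eps r)/\eps$ queries, and every mean of the answers equals $1+\eps$ on $S$. This argument does not apply to oracles that minimize exactly.

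\section{Primal-dual algorithm for positive SCPs}\label{sec:pos}

The set $\{x:c\bullet x\ge1\}$ is not closed under geometric means, so~\eqref{pscp} needs a different method. Let $\K$ be a product of $n$ symmetric cones, called {\em blocks}, each of rank at most $s$.

Replacing $A$ by $Q_{b^{-1/2}}AQ_{c^{-1/2}}$, we may assume that $b=\e$ and $c=\e$. If $A^*\e$ is singular, then $A$ annihilates a nonzero point of $\K$ and the program is unbounded. Otherwise we rescale $A$ so that
\begin{equation}\label{eq:norm}
\lmin(A^*\e)=1.
\end{equation}
The parameters of the algorithm and its analysis are
\[
k=\Big\lceil C\ln\frac{2nrs}{\eps}\Big\rceil,\quad T=\Big\lceil\frac{10sk^2}{\eps}\Big\rceil,\quad W=25rT,\quad\delta=\frac1{6nrs},\quad\eta=\frac1{1000},\quad\theta_0=\frac{A^*\e}{r}.
\]
Since $W/\delta\le1650\,nr^2s^2k^2/\eps$, we can fix the absolute constant $C$ so that
\begin{equation}\label{eq:k}
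k\ge1000\qquad\text{and}\qquad 2^k\ge W/\delta\ge rW.
\end{equation}

\head{A monotone substitute for exponential weights.}
Fix a block $i$ and an element $\theta$ of its algebra, which we regard as an accumulated price. The convex function $-\ell/k-\ln\det(\theta-\ell\e)$ has a unique minimizer on $\ell<\lmin(\theta)$. At this $\ell$, the element $u=(\theta-\ell\e)^{-1}$ has trace $1/k$, and so $\ell\ge\lmin(\theta)-sk$. Define
\[
\psi_i(\theta)=\delta\exp(-\ell/k)\,\frac{\det\theta_{0,i}}{\det(\theta-\ell\e)},\qquad \xi_i(\theta)=\psi_i(\theta)\,u.
\]
Note that $\Tr\xi_i=\psi_i/k$. In rank one, $\xi_i(\theta)$ is a constant multiple of the usual weight $\exp(-\theta/k)$. The next lemma shows that two properties of that weight survive in every rank.

\begin{lemma}\label{lem:block}
Let $\psi,\xi$ and $\psi',\xi'$ be the values of $\psi_i,\xi_i$ at $\theta$ and $\theta'$.
\begin{enumerate}
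\item[(a)] If $\theta'\succeq\theta-\e$, then $\xi'\preceq\exp(1/k)\,\xi$.
\item[(b)] For any $\theta,\theta'$ and every eigenvalue $\nu$ of $Q_{\xi^{-1/2}}\xi'$,
\[
\psi-\psi'-\xi'\bullet(\theta'-\theta)\ge\psi\,(1-\sqrt\nu)^2.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Subtracting $\e$ from $\theta$ lowers $\ell$ by one and multiplies $\xi$ by $\exp(1/k)$. It remains to show that $\xi$ decreases in every direction $h\succeq0$. In that direction, $\dot u=-Q_uh+\dot\ell\,u^2$. Since $\Tr u=1/k$ is constant,
\[
\dot\ell=\frac{u^2\bullet h}{\Tr u^2},\qquad \frac{\dot\psi}{\psi}=-\frac{\dot\ell}{k}-u\bullet(h-\dot\ell\e)=-u\bullet h.
\]
Let $m=\lmax(u)$. From $u^2\preceq mu$ and $\Tr u^2\ge m^2$ we get $0\le\dot\ell\le(u\bullet h)/m$, and then $\dot\ell\,u^2\preceq(u\bullet h)u$. Therefore
\[
\dot\xi/\psi=-(u\bullet h)u-Q_uh+\dot\ell\,u^2\preceq0.
\]

(b) Let $\mu_j$ be the eigenvalues of $Q_{u^{-1/2}}u'$ and let $\rho=\psi'/\psi$. Then $\ln\rho=-(\ell'-\ell)/k+\sum_j\ln\mu_j$. Using $\theta=u^{-1}+\ell\e$ and the same formula for $\theta'$, we find
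\[
u'\bullet(\theta'-\theta)=\sum_j(1-\mu_j)+\frac{\ell'-\ell}{k}=-\sum_j(\mu_j-1-\ln\mu_j)-\ln\rho.
\]
The left side of (b), divided by $\psi$, thus equals $1-\rho+\rho\ln\rho+\rho\sum_j(\mu_j-1-\ln\mu_j)$. Every summand is nonnegative, and $\nu=\rho\mu_j$ for some $j$. Keeping only that summand leaves
\[
1+\nu-2\rho+2\rho\ln(\rho/\sqrt\nu)\ge1+\nu-2\sqrt\nu.\qedhere
\]
\end{proof}

The algorithm plays these weights against an optimistic SCMWU iterate $y_t$. A second dual term $p_t$ keeps the load $Ax_t$ bounded. We write $g_t=Ax_t-\e$.

\begin{center}
\fbox{\begin{minipage}{.92\linewidth}
{\bf Primal-dual algorithm for positive SCPs}

\medskip
Set $x_{0,i}=\xi_i(\theta_{0,i})$ for each block $i$. For $t=1,\dots,T$:
\begin{itemize}
\item Set $y_t=\frac1r\exp\big(\eta\,(g_{t-1}+\sum_{\tau=1}^{t-1}g_\tau)\big)$ and $p_t=\frac1r(Ax_{t-1}/6)^k$.
\item Set $\theta_t=\theta_{t-1}+A^*(y_t+p_t)-\e$, and $x_{t,i}=\xi_i(\theta_{t,i})$ for each block $i$.
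\end{itemize}
Let $X=\sum_{t=1}^Tx_t$, $Y=\e/r+\sum_{t=1}^T(y_t+p_t)$ and $\Delta=2sk^2$.

Output $\bar x=X/(T+\Delta)$ and $\bar y=Y/(T-\Delta)$.
\end{minipage}}
\end{center}

For the analysis, define $y_{T+1}$ by the same formula, and write $\psi_{t,i}=\psi_i(\theta_{t,i})$ and $S_t=\sum_i\psi_{t,i}$. By Lemma~\ref{lem:block}(a),
\begin{equation}\label{eq:slow}
0\prec x_t\preceq\exp(1/k)\,x_{t-1}.
\end{equation}

\head{The starting point.}
Trying $\ell=0$ in the minimization gives $\psi_{0,i}\le\delta$ and $\psi_i(\frac{s}{s+1}\theta_{0,i})\le(1+1/s)^s\delta\le3\delta$. Lemma~\ref{lem:block}(b), with $\theta=\frac{s}{s+1}\theta_{0,i}$ and $\theta'=\theta_{0,i}$, then gives $x_{0,i}\bullet\theta_{0,i}\le3(s+1)\delta\le6s\delta$. Hence $\Tr(Ax_0)=r\,x_0\bullet\theta_0\le1$, and so
\begin{equation}\label{eq:start}
Ax_0\preceq\e,\qquad \Tr y_1\le1,\qquad S_0\le1.
\end{equation}

\head{The potential inequality.}
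A large price can shrink a block of $x_t$ by an arbitrary factor in one step. The next lemma shows that the resulting errors are still paid for, as long as the load is bounded.

\begin{lemma}\label{lem:pot}
Let $1\le m\le T$, and suppose that $Ax_t\preceq12\e$ for $0\le t<m$. Then
\begin{equation}\label{eq:pot}
S_m+\Tr y_{m+1}+\sum_{t=1}^m\big(\Tr y_t+p_t\bullet Ax_t\big)\le1003+\sum_{t=1}^m\Tr x_t.
\end{equation}
\end{lemma}

\begin{proof}
For $1\le t\le m$, write $x_t-x_{t-1}=Q_{x_{t-1}^{1/2}}h_t$ and $d_{t,i}=\|h_{t,i}\|_\infty$. By~\eqref{eq:slow}, $d_{t,i}\le1$. We measure the movement of the two sides by
\[
D_t=\sum_id_{t,i}^2\,\psi_{t-1,i},\qquad H_t=\|\sqrt{y_{t+1}}-\sqrt{y_t}\|^2.
\]

{\em The primal side.} For $0<\nu\le\exp(1/k)$ we have $(1-\nu)^2\le5(1-\sqrt\nu)^2$. So Lemma~\ref{lem:block}(b) gives, in each block,
\begin{equation}\label{eq:primal}
\psi_{t,i}-\psi_{t-1,i}\le\Tr x_{t,i}-x_{t,i}\bullet\big(A^*(y_t+p_t)\big)_i-\tfrac15d_{t,i}^2\,\psi_{t-1,i}.
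\end{equation}
Since $\Tr x_{t,i}\le\psi_{t,i}$, it follows in particular that
\begin{equation}\label{eq:price}
x_{t,i}\bullet(A^*y_t)_i\le\psi_{t-1,i}.
\end{equation}

{\em The dual side.} Let $E_t=\eta^{-1}\Tr y_{t+1}-y_{t+1}\bullet g_t$ and $M_t=g_t-g_{t-1}=A(x_t-x_{t-1})$. We have $\ln y_{t+1}-\ln y_t=\eta(2g_t-g_{t-1})$, so Lemma~\ref{lem:basic}(b) gives
\begin{equation}\label{eq:dualstep}
E_t-E_{t-1}\le y_t\bullet g_t+(y_{t+1}-y_t)\bullet M_t-1000H_t.
\end{equation}

{\em The cross term.} Let $N_t=A\big(\bigoplus_id_{t,i}^2x_{t-1,i}\big)$, so that $0\preceq N_t\preceq Ax_{t-1}\preceq12\e$. Lemma~\ref{lem:pos}(a) gives $M_t^2\preceq12N_t$, and hence $M_t\preceq12\e$. Put $v=\sqrt{y_t}$ and $w=\sqrt{y_{t+1}}-v$. By Cauchy--Schwarz and Lemma~\ref{lem:basic}(a),
\begin{equation}\label{eq:cross}
\begin{aligned}
(y_{t+1}-y_t)\bullet M_t&=2w\bullet(v\circ M_t)+w^2\bullet M_t\\
&\le2\sqrt{12H_t\,(y_t\bullet N_t)}+12H_t\ \le\ \tfrac1{60}\,y_t\bullet N_t+732H_t.
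\end{aligned}
\end{equation}
By~\eqref{eq:start}, $y_1\bullet N_1\le1$. For $t\ge2$, use $y_t\preceq2y_{t-1}+2(\sqrt{y_t}-\sqrt{y_{t-1}})^2$ and then~\eqref{eq:price} at time $t-1$:
\[
y_t\bullet N_t\le2\,y_{t-1}\bullet N_t+24H_{t-1}\le2\sum_id_{t,i}^2\,\psi_{t-2,i}+24H_{t-1}.
\]
If $d_{t-1,i}\le\frac12$, then $x_{t-2,i}\preceq2x_{t-1,i}$, and taking traces gives $\psi_{t-2,i}\le2\psi_{t-1,i}$. Otherwise $d_{t,i}^2\le1\le4d_{t-1,i}^2$. In both cases,
\[
d_{t,i}^2\,\psi_{t-2,i}\le2d_{t,i}^2\,\psi_{t-1,i}+4d_{t-1,i}^2\,\psi_{t-2,i}.
\]
Thus $y_t\bullet N_t\le4D_t+8D_{t-1}+24H_{t-1}$. Summing~\eqref{eq:cross} now gives
\[
\sum_{t=1}^m(y_{t+1}-y_t)\bullet M_t\le1+\frac15\sum_{t=1}^mD_t+733\sum_{t=1}^mH_t.
\]

Add~\eqref{eq:primal} and~\eqref{eq:dualstep} over all blocks and all $t\le m$. The terms $y_t\bullet Ax_t$ cancel, and the $D_t$ and $H_t$ terms absorb the cross terms. We obtain
\[
S_m+E_m+\sum_{t=1}^m\big(\Tr y_t+p_t\bullet Ax_t\big)\le S_0+E_0+1+\sum_{t=1}^m\Tr x_t.
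\]
By~\eqref{eq:start}, $S_0\le1$ and $E_0\le1001$. By~\eqref{eq:slow}, $Ax_m\preceq24\e$, so $E_m\ge\Tr y_{m+1}$.
\end{proof}

\begin{theorem}\label{thm:pos}
Consider a bounded~\eqref{pscp} in which $\cL$ has rank $r$ and $\K$ is a product of $n$ symmetric cones of rank at most $s$. After
\[
T=O\Big(\frac s\eps\log^2\frac{2nrs}{\eps}\Big)
\]
iterations, the algorithm returns feasible primal and dual solutions whose values are within a factor $1+\eps$. Each iteration uses one application each of $A$ and $A^*$, $O(1)$ spectral decompositions, and the solution of one monotone scalar equation per block.
\end{theorem}

\begin{proof}
{\em The load stays bounded.} Let $\lambda_{t,1},\dots,\lambda_{t,r}$ be the eigenvalues of $Ax_t$. By~\eqref{eq:slow} and Lemma~\ref{lem:basic}(c) with $\beta=\exp(1/k)$,
\begin{equation}\label{eq:pen}
p_t\bullet Ax_t\ge\frac1r\sum_j\frac{\lambda_{t,j}}3\Big(\frac{\lambda_{t,j}}6\Big)^k.
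\end{equation}
We show by induction that $Ax_m\preceq12\e$ for all $m\le T$. The case $m=0$ is~\eqref{eq:start}. Suppose that the claim holds before time $m$. Then~\eqref{eq:norm} and~\eqref{eq:slow} give $\Tr x_t\le\Tr(Ax_t)\le24r$ for $t\le m$. The right side of~\eqref{eq:pot} is therefore at most $1003+24rT\le W$. All terms on its left are nonnegative, so $p_m\bullet Ax_m\le W$. An eigenvalue above $12$ would make the right side of~\eqref{eq:pen} exceed $2^k/r\ge W$. This completes the induction. Hence~\eqref{eq:pot} holds for $m=T$, and both $S_T$ and $\Tr y_{T+1}$ are at most $W$.

{\em The penalty pays for itself.} In $\Tr p_{t+1}=\frac1r\sum_j(\lambda_{t,j}/6)^k$, the eigenvalues below $3$ contribute at most $2^{-k}$. By~\eqref{eq:pen}, the others contribute at most $p_t\bullet Ax_t$. Also $\Tr p_1\le2^{-k}$ and $T2^{-k}\le1$. Together with~\eqref{eq:pot}, this gives
\begin{equation}\label{eq:gap}
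\Tr Y\le\Tr X+1005.
\end{equation}
In particular, $\Tr Y+sk\le24rT+1005+sk\le W$.

{\em Primal feasibility.} From $\Tr y_{T+1}\le W$ and~\eqref{eq:k}, we get $\eta\,\lmax(AX-T\e+g_T)\le\ln(rW)\le k$. Since $g_T\succeq-\e$,
\[
AX\preceq(T+1+1000k)\e\preceq(T+\Delta)\e.
\]

{\em Dual feasibility.} We have $\theta_T=A^*Y-T\e$. Fix a block $i$, and let $\ell$ be the shift that belongs to $\theta_{T,i}$. Then $\ell\ge\lmin(\theta_{T,i})-sk\ge-T-sk$. By~\eqref{eq:norm},
\[
\theta_{T,i}-\ell\e\preceq(A^*Y)_i+sk\,\e\preceq(\Tr Y+sk)(A^*\e)_i\preceq rW\,\theta_{0,i}.
\]
Consequently $W\ge\psi_{T,i}\ge\delta\exp(-\ell/k)(rW)^{-s}$. By~\eqref{eq:k}, this forces $-\ell\le(s+1)k^2\le\Delta$. As $\theta_{T,i}\succ\ell\e$ in every block, $A^*Y\succeq(T-\Delta)\e$.

{\em The gap.} Both outputs are feasible. Since $\e\preceq A^*\bar y\preceq(\Tr\bar y)A^*\e$, the normalization~\eqref{eq:norm} gives $\Tr\bar y\ge1$. By~\eqref{eq:gap},
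\[
(T+\Delta)\Tr\bar x\ge(T-\Delta)\Tr\bar y-\Delta\ge(T-2\Delta)\Tr\bar y.
\]
Finally, $T\ge5\Delta/\eps$ implies $(T+\Delta)/(T-2\Delta)\le1+\eps$.
\end{proof}

\section{Applications}\label{sec:app}

\subsection{Smallest enclosing sphere over a symmetric cone}

Given $c_1,\dots,c_n$ in a symmetric cone $\K$ of rank $d$, consider
\begin{equation}\label{ses}\tag{SES}
\min\{\Tr x:\ x\succeq c_i\ \ \forall i\},\qquad\max\Big\{\sum_ic_i\bullet y_i:\ \sum_iy_i=\e,\ y_i\succeq0\Big\}.
\end{equation}
In a second-order cone, this is the enclosing sphere problem of~\cite{ZVTL}, for which faster specialized methods exist. In a PSD cone, it is minimum-error discrimination of quantum states, and $(y_i)$ is the measurement. The connection between the two is known for qubits~\cite{DT}. The dual objective below is of the type studied by Zhao~\cite{Zhao}.

Adding $\beta\e$ to every $c_i$ raises the optimum by exactly $\beta d$. Our bound does not depend on $\beta$, so we may assume that $c_i\succ0$.

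\begin{theorem}
Feasible solutions to both problems in~\eqref{ses}, with values within a factor $1+\eps$, can be computed in $\lceil2\ln(nd+1)/\ln(1+\eps)\rceil$ iterations. Each iteration uses $O(n)$ Jordan products and spectral decompositions in $\K$, arranged in $O(1)$ parallel rounds, and $O(1)$ summations.
\end{theorem}

\begin{proof}
Apply Theorem~\ref{thm:geo} to $F(x)=(\Tr x)\oplus\bigoplus_iQ_{c_i^{1/2}}x^{-1}$, for which $r=nd+1$. Let $\lambda=\lmax(F(x_T))$. Then $x_T^{-1}\preceq\lambda c_i^{-1}$, so $\lambda x_T$ is feasible. Its trace is at most $\lambda^2\le(1+\eps)g(p)^2$.

Write the dual solution as $p=(\pi_0;\pi_1,\dots,\pi_n)$. Put $v_i=Q_{c_i^{1/2}}\pi_i$ and $v=\sum_iv_i$, so that $g(p)=2\sqrt{\pi_0}\Tr v^{1/2}$. The elements $y_i=Q_{v^{-1/2}}v_i$ sum to $\e$. With $m_i=Q_{c_i^{1/2}}v^{-1/2}$, we have $c_i\bullet y_i=\pi_i\bullet m_i^2$ and $\sum_i\pi_i\bullet m_i=\Tr v^{1/2}$. Cauchy--Schwarz now gives
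\[
\sum_ic_i\bullet y_i\ge\frac{(\Tr v^{1/2})^2}{1-\pi_0}\ge g(p)^2.\qedhere
\]
\end{proof}

\subsection{Diamond norm and factorization norm}

The diamond norm is the standard measure of distance between quantum operations. It can be computed by general convex or semidefinite programming~\cite{BT,Wat}. The parallel multiplicative-weights algorithms for the associated SDPs give additive error~\cite{GW}, which says little when the norm is small.

Let $\Xi(Z)=\sum_{i=1}^kA_iZB_i^*$ act on $n\times n$ matrices, with $k$ minimal. Then each of the families $(A_i)$ and $(B_i)$ is linearly independent, and $k\le n^2$. Define positive maps into $k\times k$ matrices by $G_A(\rho)_{ij}=\Tr(A_i\rho A_j^*)$ and $G_B(\sigma)_{ij}=\Tr(B_i\sigma B_j^*)$. We use the known formula (see~\cite{Wat})
\begin{equation}\label{eq:diamond}
\|\Xi\|_\diamond=\max\big\{{\rm Fid}(G_A(\rho),G_B(\sigma)):\ \rho,\sigma\succeq0,\ \Tr\rho=\Tr\sigma=1\big\}.
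\end{equation}

\begin{theorem}
Certified upper and lower bounds on $\|\Xi\|_\diamond$, within a factor $1+\eps$ of each other, can be computed in $\lceil\ln(2n)/\ln(1+\eps)\rceil$ iterations of $O(kn^3+k^2n^2)$ work each.
\end{theorem}

\begin{proof}
Restrict $\rho$ to the support of $\sum_iA_i^*A_i$ and $\sigma$ to that of $\sum_iB_i^*B_i$. This does not change~\eqref{eq:diamond}. Together with linear independence, it makes $F(x)=G_A^*(x)\oplus G_B^*(x^{-1})$ nondegenerate, with $r\le2n$. For $p=\beta\rho\oplus(1-\beta)\sigma$, formula~\eqref{eq:dual} reads
\[
g(p)=2\sqrt{\beta(1-\beta)}\ {\rm Fid}(G_A(\rho),G_B(\sigma)).
\]
Thus $\sup_pg(p)=\|\Xi\|_\diamond$. By Theorem~\ref{thm:geo} and weak duality, this supremum lies between the two computed values. Applying $G_A$, $G_B$ or their adjoints takes $O(kn^3+k^2n^2)$ work, which dominates the spectral decompositions.
\end{proof}

For $k=n$, the total work is $O(n^4\eps^{-1}\log n)$. By comparison, Gaussian elimination on one dense Newton system in $n^2$ unknowns takes $\Theta(n^6)$ work.

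The factorization norm $\gamma_2(M)$ of a real $m\times n$ matrix is the minimum of $\|X\|_{\rm row}\|Y\|_{\rm row}$ over factorizations $M=XY^T$, where $\|\cdot\|_{\rm row}$ is the largest Euclidean norm of a row. It determines the hereditary discrepancy of $M$ up to a factor $O(\log^{3/2}m)$~\cite{MNT}.

\begin{theorem}
Given a factorization $M=UV^T$ with inner dimension $k={\rm rank}\,M$, a factorization of value at most $(1+\eps)\gamma_2(M)$ can be computed in $\lceil\ln(m+n)/\ln(1+\eps)\rceil$ iterations of $O((m+n)k^2)$ work each.
\end{theorem}

\begin{proof}
Delete the zero rows of $U$ and $V$, and call the remaining rows $u_i$ and $v_j$. The map $F(x)=(u_i^Txu_i)_i\oplus(v_j^Tx^{-1}v_j)_j$ is nondegenerate. The factorization $M=(Ux^{1/2})(Vx^{-1/2})^T$ has value at most $\lmax(F(x))$.

Let $D_1,D_2$ be the diagonal matrices formed by the two parts of $p$. For any factorization $M=XY^T$, with $\|\cdot\|_1$ the trace norm,
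\[
g(p)=2\|D_1^{1/2}MD_2^{1/2}\|_1\le2\|D_1^{1/2}X\|_F\|D_2^{1/2}Y\|_F\le\|X\|_{\rm row}\|Y\|_{\rm row}.
\]
So $g(p)\le\gamma_2(M)$, and Theorem~\ref{thm:geo} gives the claim.
\end{proof}

\subsection{Positive second-order cone programs}

Consider a covering LP, $\min\{\sum_jy_j:y\ge0,\ a^Ty\ge1\text{ for every row }a\}$, whose $i$-th row is only known to lie in an ellipsoid $\{a_i+B_i^Tw:\|w\|_2\le1\}$. Its robust counterpart~\cite{BN} has the constraints
\[
a_i^Ty-\|B_iy\|_2\ge1,\qquad\text{that is,}\qquad(B_iy;\,a_i^Ty)\succeq(0;1)\ \text{ in a second-order cone}.
\]
The map $y\mapsto(B_iy;a_i^Ty)$ is positive exactly when the ellipsoid lies in the nonnegative orthant. So the robust program is the dual of a~\eqref{pscp} whenever every realization of the data is a covering LP.

\begin{theorem}
Let $\K$ and $\cL$ be products of orthants and second-order cones of arbitrary dimensions. Let $N$ be the number of nonzero entries of $A$ plus the dimensions of $\K$ and $\cL$. Then a bounded~\eqref{pscp} can be solved deterministically within a factor $1+\eps$ with $O(N\eps^{-1}\log^2(N/\eps))$ work and $O(\eps^{-1}\log^3(N/\eps))$ span.
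\end{theorem}

\begin{proof}
Apply Theorem~\ref{thm:pos} with $s=2$. We apply the normalized map $Q_{b^{-1/2}}AQ_{c^{-1/2}}$ one factor at a time. In each block, the equation $\Tr(\theta-\ell\e)^{-1}=1/k$ is at most quadratic in $\ell$. An iteration therefore takes $O(N)$ work and $O(\log N)$ span.
\end{proof}

\section{Concluding remark}

Positivity removes the width from symmetric cone programming even when the variables do not commute. For geometric SCPs, the variable cone has no effect on the iteration count. For positive SCPs, it enters polynomially only through the largest rank $s$ of a block. The factor $s$ remains, so we obtain no polylogarithmic bound for covering SDPs with one large block. We have not treated mixed packing and covering constraints, and we have not tested the algorithms numerically.

\end{document}
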